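\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Even}{\mathit{Even}}
\newcommand{\Odd}{\mathit{Odd}}

\title{A short proof of the alternating-cycle criterion\\
for belief merging with binary maxsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The outcome of a merging may reveal how reliable its sources are. Liberatore
proved that, when all maximally consistent subsets of the merged formulae have
at most two elements, a consistent disjunction of such subsets results from
some priority ordering exactly when the graph they form has no alternating
cycle. This article gives a short proof of that theorem. The graph is never
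transformed: the priority of each formula is computed from the difference
between the sizes of two sets of nodes. His criterion for merging two formulae
by a weighted sum of distances also receives a short proof, after a correction
to one of its conditions.
\end{abstract}

\section{Introduction}

Conflicting pieces of information can be merged by minimizing a sum of
distances~\cite{klm,kp} or by keeping their best maximally consistent subsets,
called \emph{maxsets}~\cite{nebel,ddl}. The reliability of the sources enters
as weights in the first case and as priorities in the second.
Liberatore~\cite{lib14,lib15} posed the inverse problem: given the formulae and
the expected outcome $R$, find weights or priorities that produce it. If they
exist, $R$ is \emph{obtainable}. His later work deals with merging when no such
outcome is available~\cite{lib18}.

\begin{example}
\label{intro}
Four sources report $A = x \wedge y$, $B = x$, $C = (x \not\equiv y)$ and
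$D = \neg x \wedge y$. The maxsets are $\{A,B\}$, $\{B,C\}$ and $\{C,D\}$. The
outcome $R=y$ is the disjunction of the first and the third, and is obtained by
trusting $A$ and $D$ more than $B$ and $C$. If $A$ is weakened to $x \equiv y$
and $D$ to $\neg x$, a fourth maxset $\{D,A\}$ appears. The maxsets now form a
cycle in which wanted and unwanted ones alternate, and no priorities yield $y$.
This cycle is the basic counterexample of~\cite{lib14}.
\end{example}

The central theorem of~\cite{lib14} on priorities is that, for maxsets of at
most two formulae, suitably defined alternating cycles are the only obstacle to
obtaining a consistent disjunction of maxsets. Its proof introduces six
transformations of graphs whose nodes carry priorities, and three more of
graphs whose nodes do not (full disconnection, removal of tails, zigzag
folding). The last three are applied exhaustively, paths in the remaining graph
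are analyzed by cases, and the cycle so found is traced back through the
transformations. No other proof seems to have appeared. All comparisons in this
article are with the preprint~\cite{lib14}; the text of the journal
version~\cite{lib15} was not consulted.

The main contribution of this article is a direct proof of this theorem
(Theorem~\ref{main}). It associates two sets $\Even(v)$ and $\Odd(v)$ with each
formula $v$, by reachability in the graph of maxsets, and places $v$ in the
priority class
\[
1+\max\bigl(0,\ |\Even(v)|-|\Odd(v)|\bigr).
\]
If the graph has no alternating cycle, one inclusion between these sets shows
that the ordering is correct. No transformation, induction or external result
is used.

Several ingredients are borrowed. Lemma~\ref{minimal} restates observations
of~\cite{lib14}, and the comparison of priorities along a cycle in
Lemma~\ref{necessary} also originates there. The opposition between node
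weights and closed alternating walks is known from threshold graphs, for which
Bhattacharya, Peled and Srinivasan~\cite{bps} derive it by separating
polyhedral cones; Lemma~\ref{twice} is a variant of their splitting argument.
Taking two copies of each variable and subtracting their values is a standard
way of solving inequalities on sums of two variables~\cite{mine,lm}, and
counting predecessors is the usual way of representing a finite preorder by
numbers. What is added here is that these counts, truncated at zero, give the
required priority ordering.

The other characterization in~\cite{lib14} concerns two formulae merged by a
weighted sum of distances. Its first condition is slightly too weak. Once this
is corrected, the characterization follows from the fact that finitely many
pairwise intersecting intervals have a common point (Theorem~\ref{weighted}).

Section~\ref{prelim} fixes the setting. Section~\ref{sum} is about weights.
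Section~\ref{priority}, which does not depend on it, contains the main proof.
Section~\ref{conclusions} concludes.

\section{Preliminaries}
\label{prelim}

The formulae $K_1,\ldots,K_m$ to be merged and the expected outcome $R$ are
propositional formulae over a finite set of variables. Each of them is assumed
consistent. For either semantics, $R$ is \emph{obtainable} if some choice of
the parameters (weights or priorities) makes the result of merging equivalent
to $R$. The definitions are those of~\cite{lib14}, and are recalled where they
are needed.

\section{Weighted sum}
\label{sum}

In this section $m=2$. Let $d(I,K)$ be an integer-valued distance from
interpretations to formulae, such as the drastic or the Hamming distance.
Merging with positive integer weights $w_1,w_2$ selects the interpretations $I$
that minimize $w_1 d(I,K_1)+w_2 d(I,K_2)$. For two interpretations $I$ and $X$,
let
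\[
a(I,X)=d(I,K_1)-d(X,K_1), \qquad b(I,X)=d(X,K_2)-d(I,K_2),
\]
and let $p(I,X)=b(I,X)/a(I,X)$ when $a(I,X)\neq 0$.

\begin{theorem}
\label{weighted}
A consistent formula $R$ is obtainable from $K_1,K_2$ by a weighted sum of
distances if and only if, for all $I,J,L\models R$ and $M,N\not\models R$:
\begin{enumerate}
\item $a(I,J)$ and $b(I,J)$ are both positive, both negative or both zero;
\item $b(I,M)>0$ if $a(I,M)\geq 0$;
\item $p(I,J)=p(I,L)$ if $a(I,J)\neq 0$ and $a(I,L)\neq 0$;
\item $p(I,J)<p(I,M)$ if $a(I,J)\neq 0$ and $a(I,M)>0$;
\item $p(I,J)>p(I,M)$ if $a(I,J)\neq 0$ and $a(I,M)<0$;
\item $p(I,N)<p(I,M)$ if $a(I,N)<0<a(I,M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix any $I\models R$ and put $t=w_1/w_2$. The weighted distance of $X$ minus
that of $I$ is $w_2\,(b(I,X)-t\,a(I,X))$. Merging therefore gives $R$ exactly
when
\[
t\,a(I,X)=b(I,X) \ \text{ for all } X\models R,
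\qquad
t\,a(I,X)<b(I,X) \ \text{ for all } X\not\models R.
\]
The real solutions $t$ of the constraint for $X$ form an interval $T_X$. It is
empty or the whole line if $a(I,X)=0$. Otherwise it is the point $p(I,X)$ if
$X\models R$, and an open half-line ending at $p(I,X)$ if not. Conditions 1 and
2 say that every $T_X$ meets $(0,\infty)$. Given this, Conditions 3--6 say that
any two of the $T_X$ meet: they cover two points, a point and a half-line of
either direction, and two opposite half-lines, and the other pairs always meet.

Finitely many intervals have a common point if and only if any two of them do
(Helly's theorem on the line). The conditions for $I$ thus hold exactly when
$(0,\infty)\cap\bigcap_X T_X$ is nonempty. The finite endpoints of this
interval are rational, so it is nonempty exactly when it contains a ratio
$w_1/w_2$ of positive integers.
\end{proof}

In Lemma~1 of~\cite{lib14}, the first condition only requires that
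$a(I,J)\geq 0$ imply $b(I,J)\geq 0$; the other five are as above. This is not
enough. For $K_1=x$ and $K_2=R=\mathsf{true}$, with the drastic or the Hamming
distance, $b$ is identically zero and all interpretations satisfy $R$. The six
original conditions hold, yet merging gives $x$ for all positive weights.

\section{Priority base merging}
\label{priority}

A \emph{maxset} is a maximal consistent subset of $\{K_1,\ldots,K_m\}$. A
\emph{priority ordering} gives each formula $v$ a positive integer value
$\pi(v)$, with the value $1$ used at least once. Class $P(i)$ comprises the
formulae of value $i$, and lower values mean higher reliability. For two
maxsets, $N<M$ holds if there is an $i$ such that
\[
N\cap P(j)=M\cap P(j) \ \text{ for all } j<i,
\qquad
N\cap P(i)\supsetneq M\cap P(i).
\]
Empty classes do not affect this relation and can be deleted, which gives an
ordered partition as in~\cite{lib14}. A maxset $M$ is \emph{minimal} if no
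maxset $N$ has $N<M$. The result of merging is the disjunction of the minimal
maxsets, each read as a conjunction.

\subsection{Properties of maxsets}

Only disjunctions of maxsets can be obtained, so $R$ is from now on assumed
equivalent to one. The maxsets in this disjunction are \emph{selected} and the
others \emph{excluded}. At least one is selected, since $R$ is consistent. By
maximality, two different maxsets have no common model, so different sets of
maxsets have inequivalent disjunctions. Hence an ordering produces $R$ if and
only if its minimal maxsets are exactly the selected ones.

\subsection{Binary maxsets}

Suppose that every maxset has at most two elements. The maxsets are then the
edges of a graph whose nodes are the formulae. A singleton $\{u\}$ is treated
as a loop $uu$; by maximality, no other edge touches $u$. Every node is on some
edge, because every formula is consistent.

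\subsubsection{Definitions}

A \emph{walk} of length $k\geq 0$ is a sequence of nodes $v_0v_1\cdots v_k$ in
which consecutive nodes form an edge. Nodes and edges may be repeated. The walk
is \emph{closed} if $v_k=v_0$.

\begin{definition}
A walk is \emph{admissible} if its first, third, fifth, \ldots\ edges are
selected; its other edges may be of either kind. An \emph{alternating cycle} is
a closed admissible walk of even length that contains an excluded edge.
\end{definition}

Up to the choice of the starting node, these are the cycles of~\cite{lib14}:
closed walks in which single excluded edges alternate with chains of an odd
number of selected edges. Indeed, both descriptions say that the length is
even, that excluded edges occur, and that they all occur in positions of the
same parity.

\subsubsection{Minimal edges}

Given an ordering $\pi$, call $v$ a \emph{best neighbor} of $u$ if $uv$ is an
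edge and $\pi(v)\leq\pi(w)$ for every edge $uw$.

\begin{lemma}
\label{minimal}
A minimal edge has an end of value $1$, and each of its ends is a best neighbor
of the other. Conversely, if $\pi(u)=1$ and $v$ is a best neighbor of $u$, then
$uv$ is minimal.
\end{lemma}

\begin{proof}
Some edge meets $P(1)$, and it is less than every edge that does not. For two
edges at the same node $u$, the definition of $<$ gives $uw<uv$ exactly when
$\pi(w)<\pi(v)$. These two facts prove the first claim. If $\pi(u)=1$, every
edge less than $uv$ contains $u$, so the second fact also proves the converse.
\end{proof}

\subsubsection{Unobtainable graphs}

\begin{lemma}
\label{necessary}
If the graph has an alternating cycle, then $R$ is unobtainable.
\end{lemma}

\begin{proof}
Let $v_0v_1\cdots v_{2k}$ be the cycle, with indices taken modulo $2k$, and let
$\pi$ make all selected edges minimal. By Lemma~\ref{minimal}, $v_{2i}$ and
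$v_{2i+1}$ are best neighbors of each other, so
\[
\pi(v_{2i})\leq\pi(v_{2i+2}), \qquad \pi(v_{2i+1})\leq\pi(v_{2i-1}).
\]
Going around the cycle turns all these inequalities into equalities. Both
neighbors of a node along the cycle are therefore best neighbors. Moreover,
every edge of the cycle carries the same two values as $v_0v_1$, one of which
is $1$. By Lemma~\ref{minimal} all edges of the cycle are minimal, including an
excluded one.
\end{proof}

\subsubsection{Obtainable graphs}

Let $\Even(v)$ be the set of nodes from which $v$ is reached by an admissible
walk of even length, and $\Odd(v)$ the same for odd length. The walk of length
zero shows that $v\in\Even(v)$. Define
\[
f(v)=|\Even(v)|-|\Odd(v)|, \qquad \pi(v)=1+\max(0,f(v)).
\]

\begin{lemma}
\label{sufficient}
If the graph has no alternating cycle, then $\pi$ is a priority ordering that
produces $R$.
\end{lemma}

\begin{proof}
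Let $uv$ be an edge. An admissible walk of odd length can be continued by any
edge, so
\[
\Odd(u)\subseteq\Even(v).
\]
If $uv$ is selected this is an equality, since an admissible walk of even
length can be continued by a selected edge. If $uv$ is excluded the inclusion
is strict: $v$ is not in $\Odd(u)$, because an admissible walk of odd length
from $v$ to $u$, followed by $uv$, would be an alternating cycle. The same
holds with $u$ and $v$ exchanged. Taking cardinalities and adding,
\begin{equation}
\label{balance}
f(u)+f(v)\geq 0, \quad\text{with equality exactly when $uv$ is selected.}
\end{equation}

Every selected edge thus has an end with $f\leq 0$, that is, of value $1$. In
particular the value $1$ is used. An edge with no end of value $1$ is excluded,
and is not minimal by Lemma~\ref{minimal}, as required.

It remains to check the edges at a node $u$ with $f(u)\leq 0$.
By~(\ref{balance}), every neighbor $v$ of $u$ has $f(v)\geq -f(u)\geq 0$. Hence
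\[
\pi(v)=1+f(v)\geq 1-f(u),
\quad\text{with equality exactly when $uv$ is selected.}
\]
Equality does occur: $|\Odd(u)|\geq|\Even(u)|\geq 1$, so some admissible walk
of odd length ends at $u$, and its last edge is selected. Therefore $v$ is a
best neighbor of $u$ exactly when $uv$ is selected. By Lemma~\ref{minimal},
$uv$ is minimal exactly when it is selected.
\end{proof}

For the path in Example~\ref{intro}, where $AB$ and $CD$ are selected and $BC$
is excluded, the construction gives the ordering announced there:
\[
\begin{array}{c|cccc}
v & A & B & C & D\\ \hline
\Even(v) & \{A\} & \{B,D\} & \{A,C\} & \{D\}\\
\Odd(v) & \{B,D\} & \{A\} & \{D\} & \{A,C\}\\
\pi(v) & 1 & 2 & 2 & 1
\end{array}
\]

\subsubsection{The characterization}

The statement in~\cite{lib14} also bounds how often the cycle crosses an edge.

\begin{lemma}
\label{twice}
A shortest alternating cycle has length at most $2m$ and crosses no edge more
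than twice.
\end{lemma}

\begin{proof}
Let the cycle be $v_0\cdots v_{2k}$. If $v_i=v_j$ with $0\leq i<j<2k$ and $j-i$
even, it splits there into two shorter closed walks of even length. Each is
admissible when read from a node of even index, and one contains an excluded
edge, a contradiction. Each node therefore occurs at most once with an even
index and at most once with an odd index, which gives $2k\leq 2m$.

The length is at least four, since a closed walk of length two uses only one
edge. Different crossings of an edge $uv$ thus join different pairs of indices.
At most two pairs are available: the even index of $u$ with the odd index of
$v$, and the reverse.
\end{proof}

Lemmas~\ref{necessary}, \ref{sufficient} and~\ref{twice} together prove
Liberatore's theorem.

\begin{theorem}
\label{main}
Let $K_1,\ldots,K_m$ be consistent formulae whose maxsets have at most two
elements, and let $R$ be a consistent disjunction of maxsets. The following are
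equivalent:
\begin{enumerate}
\item $R$ is not obtainable by priority base merging;
\item the graph of maxsets has an alternating cycle;
\item it has an alternating cycle that crosses no edge more than twice.
\end{enumerate}
If $R$ is obtainable, it is produced by
$\pi(v)=1+\max(0,|\Even(v)|-|\Odd(v)|)$.
\end{theorem}

The four lemmas refer only to the graph. They therefore also give the
graph-theoretic form of the theorem in~\cite{lib14}, for any graph whose edges
are divided into selected and excluded ones, with at least one selected.

\subsection{Algorithm and complexity}

The assumptions of Theorem~\ref{main} are kept in this section. Once the graph
and its selected edges are known, all sets $\Even(v)$ and $\Odd(v)$ are found
by one search from each node over pairs (node, parity). With $e$ edges this
takes $O(me)$ time. An alternating cycle exists exactly when $v\in\Odd(u)$ for
some excluded edge $uv$, since a cycle can be rotated to end with an excluded
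edge. If there is none, $\pi$ is returned.

When the input is given as formulae, the coNP upper bound of~\cite{lib14}
follows from Lemma~\ref{twice}. Unobtainability is certified by an alternating
cycle of length at most $2m$, together with a model of each of its edges. This
model must satisfy $R$ for the first, third, \ldots\ edge, and must falsify $R$
for at least one edge.

\section{Conclusions}
\label{conclusions}

For maxsets of at most two formulae, the absence of alternating cycles gives
integers $f(v)$ whose sum is zero on selected edges and positive on excluded
ones. The formulae with $f(v)\leq 0$ form the first priority class, and the
others are ranked by $f$. This replaces all the graph transformations of the
original proof, and yields the ordering explicitly.

The argument depends on maxsets being edges, because it compares two maxsets
sharing a formula through their remaining element. It does not address the
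sufficient condition of~\cite{lib14} for larger, Berge-acyclic maxsets, or the
hardness results proved there, or the exact complexity of obtainability for
maxsets of arbitrary size.

\end{document}
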